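# AN INTEGRAL TEST FOR CONVERGENCE WITH PROBABILITY ONE OF THE ROBBINS–MONRO METHOD WITH BOUNDED ERROR DENSITIES AND MONOTONE STEPS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and Summary.** Suppose that an observation taken at the real level $x$ has distribution function $H(y\mid x)$ and mean $M(x)$. We seek the level $\theta$ at which the unknown function $M$ passes through a given value $\alpha$. Put
$$b(x)=[M(x)-\alpha]\operatorname{sgn}(x-\theta).$$

Robbins and Monro [1] introduced for this problem the recursion $x_{n+1}=x_n+a_n(\alpha-y_n)$. Blum [2] proved that $x_n\to\theta$ with probability one if $M$ grows at most linearly, the variances are bounded, $\sum a_n=\infty$, $\sum a_n^2<\infty$, and $b$ has a positive lower bound on each compact set not containing $\theta$. The assumptions on the errors and the steps have since been relaxed in many ways; see [3]–[8]. Our subject is the assumption on $b$.

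Borkar and Shah [9] show that, for absolutely continuous errors, the iterates follow a Filippov solution of the mean differential equation. This makes null sets immaterial, but does not exclude limits near which $b$ has essential infimum zero. Pemantle [10] and Karatapanis [11] study a single isolated zero $z$ of $b$, with bounded errors. Pemantle treats urn schemes, where the answer depends on whether a one-sided slope exceeds $1/2$. Karatapanis treats $a_n=n^{-\gamma}$ and $b(x)=|x-z|^k$, and finds the threshold $\gamma=1/2+1/(2k)$. For a diffusion with bounded measurable positive drift $b$ and constant noise intensity, Fjordholm, Musch and Pilipenko [12], extending Bafico and Baldi [13], show that the mean time to cross an interval tends to the Osgood integral $\int dx/b(x)$, when this is finite, as the intensity tends to zero.

Using a family of Lyapunov functions which decreases with the step size, we show that this integral decides the convergence of the Robbins–Monro method. Assume that $M$ and the standard deviation grow at most linearly, and that the observations have densities bounded locally uniformly in $x$. Then $x_n\to\theta$ with probability one, for all starting points and all nonincreasing steps with $\sum a_n=\infty$ and $\sum a_n^2<\infty$, *if and only if* $1/\max(b,0)$ is integrable near each $z\ne\theta$ on the side away from $\theta$ (Theorem 2). No continuity or sign condition is assumed, and the equation $M(x)=\alpha$ may have a dense or an uncountable set of other roots. The experimenter can always secure the density assumption by adding a uniform random number to each observation.

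When $b\ge0$, sufficiency needs only a Doeblin condition on the errors, and only near the points where Blum's assumption fails. In this form (Theorem 1) the result contains his theorem. For $b\ge 0$, Doeblin errors, and steps of order $n^{-\gamma}$ with $1/2<\gamma\le1$, we find a weaker sufficient condition: locally, the set where $b\le\eta$ has measure $o(\eta^{2\gamma-1}(\log\log 1/\eta)^{1-\gamma})$. Here $o$ cannot be replaced by $O$ (Theorem 3). Finally, neither the assumption on the error distributions nor that on the regularity of the steps can be omitted (Theorem 4).

**2. Approximation of the root under an integral condition.** We take $H(y\mid x)$ to be a Borel function of $x$ for each $y$. We write $|S|$ for the Lebesgue measure of a Borel set $S$, and put $b^+=\max(b,0)$ and $1/0=\infty$. An *outer interval* at $z$ is a bounded nonempty interval $(z-h,z)$ if $z<\theta$, or $(z,z+h)$ if $z>\theta$. The following conditions will be used in various combinations.

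A. $|M(x)|\le c(1+|x|)$ for some constant $c$.

B. $\int [y-M(x)]^2\,dH(y\mid x)\le c(1+x^2)$ for some constant $c$.

C. $b(x)\ge0$ for all $x$.

D. $b$ has a positive lower bound on each compact set not containing $\theta$.

E. Every $z\neq\theta$ has an outer interval $J$ with $\int_J dx/b^+(x)<\infty$.

F (on a set $U$). There is a $\delta\in(0,1)$ such that $\int_S dH(y\mid x)\le1-\delta$ whenever $x\in U$ and $|S|\le\delta$.

G. Each $H(\cdot\mid x)$ has a density, and these densities are uniformly bounded when $x$ ranges over a bounded set.

Condition D is Blum's. Condition F is of Doeblin's type. It holds on every bounded set under G. It also holds if the error distribution does not depend on $x$ and is not purely singular.

The steps $a_n$ are positive numbers. We consider the requirements
$$\text{(a) }\sum a_n=\infty,\qquad \text{(b) }\sum a_n^2<\infty,\qquad \text{(c) } a_j\le\Lambda a_n\ \text{ for all } j\ge n, \tag{2.1}$$
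where $\Lambda\ge1$ is a constant. Starting from a number $x_1$, let
$$x_{n+1}=x_n+a_n(\alpha-y_n), \tag{2.2}$$
where $y_n$ has distribution $H(\cdot\mid x_n)$ given the past. Let $P_n$ and $E_n$ denote probability and expectation given $x_1,\dots,x_n$. The error $\xi_n=M(x_n)-y_n$ satisfies $E_n\xi_n=0$, and
$$x_{n+1}=x_n+a_nb(x_n)+a_n\xi_n\qquad\text{when } x_n<\theta. \tag{2.3}$$
Reflection of $x$ about $\theta$ and of $y$ about $\alpha$ interchanges the two sides of $\theta$. We therefore give local arguments only to the left of $\theta$.

LEMMA 1. *Under* A, B, C *and* (2.1b), *with probability one $x_n$ has a finite limit and $\sum a_n|x_n-\theta|\,b(x_n)<\infty$.*

PROOF. This is a standard consequence of the theorem of Robbins and Siegmund [5]: if $Z_n,\zeta_n\ge0$ are adapted, $\beta_n\ge0$ are summable constants, and
$$E_nZ_{n+1}\le(1+\beta_n)Z_n+\beta_n-\zeta_n,$$
then with probability one $Z_n$ has a finite limit and $\sum\zeta_n<\infty$.

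By A and B, $E_n(y_n-\alpha)^2\le c'[1+(x_n-\theta)^2]$. Hence the theorem applies with $Z_n=(x_n-\theta)^2$, $\beta_n=c'a_n^2$ and $\zeta_n=2a_n|x_n-\theta|b(x_n)$. The same inequality shows that $EZ_n$ is bounded, so $\sum E(x_{n+1}-x_n)^2<\infty$. Thus, with probability one, $|x_n-\theta|$ converges and $x_{n+1}-x_n\to0$. These two facts imply that $x_n$ converges. ∎

The next three lemmas bound the time spent in an interval. The Lyapunov function will decrease through the drift where $b$ is large, and through its own concavity where $b$ is small. Lemma 2 ensures that one of these effects is felt at each step.

LEMMA 2. *Let $\xi$ be integrable, let $0<\delta<1$, and suppose that $P\{\xi\in S\}\le1-\delta$ whenever $|S|\le\delta$. Put $K(u)=E(\xi-u)^+$ for $u\ge0$ and $K(u)=E(u-\xi)^+$ for $u<0$. Then for every Borel set $S$,*
$$P\{\xi\notin S\}+\int_SK(u)\,du\ge\delta^3/64 .$$

PROOF. Choose $q_1,q_2$ with
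$$P\{\xi<q_1\}\le\delta/8\le P\{\xi\le q_1\},\qquad P\{\xi>q_2\}\le\delta/8\le P\{\xi\ge q_2\}.$$
On $I=[q_1+\delta/4,\,q_2-\delta/4]$ we have $K\ge\delta^2/32$. This settles the case $|S\cap I|\ge\delta/2$. In the other case $|S\cap[q_1,q_2]|\le\delta$. Then $P\{\xi\in S\}\le1-\delta+\delta/4$, so $P\{\xi\notin S\}\ge3\delta/4$. ∎

LEMMA 3. *Let $0\le b\le\bar b$ on a bounded interval $J=(l,r)$, let $\Gamma=\int_Jdx/b(x)<\infty$, and let $\kappa>0$. There are absolutely continuous functions $p_\epsilon\ge0$ of compact support, one for each $\epsilon>0$, such that, with*
$$V_\epsilon(x)=\int_x^\infty p_\epsilon(u)\,du,\qquad Q_\epsilon=\{x\in J: b(x)p_\epsilon(x)<1\},$$
*we have*
$$\epsilon V_\epsilon''\le\kappa-1_{Q_\epsilon}\quad\text{almost everywhere}, \tag{2.4}$$
$$0\le V_{\epsilon'}\le V_\epsilon\le\Gamma/\kappa\quad\text{for }\epsilon'\le\epsilon. \tag{2.5}$$

PROOF. Let $g=1/b$ on $J$ and $g=0$ elsewhere. Let $w=w_\epsilon$ vanish on $(-\infty,l]$ and be an absolutely continuous solution, to the right of $l$, of
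$$w'=g-\kappa(2w^+/\epsilon)^{1/2}. \tag{2.6}$$
Since $g$ is integrable, a local solution exists by Carathéodory's theorem. We have $w'\le g$, and $w'\ge0$ where $w\le0$. Hence $0\le w\le\Gamma$, and the solution continues for all $x$. Since $g\ge1/\bar b$ on $J$, the derivative $w'$ is positive at almost every point of $J$ where $w$ is sufficiently small. Thus $w>0$ on $(l,r]$.

Put $p=p_\epsilon=(2w/\epsilon)^{1/2}$. On the set where it is positive, $p$ is locally absolutely continuous and
$$\epsilon p'=g/p-\kappa. \tag{2.7}$$
To the right of $r$, therefore, $p$ falls linearly to zero, and by (2.6) it stays there. Integrate (2.7) and let the lower limit decrease to $l$. Since $p$ is continuous, the nonnegative function $g/p$ is integrable on $J$. So $p$ is absolutely continuous on the whole line. As $g/p>1$ on $Q_\epsilon$ and $V_\epsilon''=-p'$, (2.4) follows.

Integration of (2.6) over $(x,\infty)$ gives
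$$\kappa V_\epsilon(x)=w_\epsilon(x)+\int_x^\infty g(u)\,du .$$
In particular $V_\epsilon\le V_\epsilon(l)=\Gamma/\kappa$. If $\epsilon'<\epsilon$, the difference $w_{\epsilon'}-w_\epsilon$ vanishes at $l$, and by (2.6) its derivative is negative at almost every point where the difference is positive. Hence it is never positive, and (2.5) follows. ∎

LEMMA 4. *Assume* (2.1c). *Let $J$ be a bounded open interval not containing $\theta$. Suppose that on $J$ we have $0\le b\le\bar b$, the variances are at most $\sigma^2$, and* F *holds with constant $\delta$. Let $\tau\le\infty$ be the first $n\ge m$ with $x_n\notin J$. Then*
$$E_m\sum_{m\le n<\tau}a_{n+1}\le L\Big(a_m+\int_J\frac{dx}{b(x)}\Big),$$
*where $L$ depends only on $\bar b,\sigma,\delta,\Lambda$.*

PROOF. We may suppose that $J$ lies to the left of $\theta$ and that the integral $\Gamma$ is finite. Put
$$\epsilon_n=\sup_{j\ge n}a_j,\qquad \rho=\frac{\delta^3}{64\Lambda^2},\qquad \kappa=\frac{\rho}{\sigma^2+\bar b^2},$$
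and take the functions of Lemma 3. Define $\bar x_n=x_n+a_nb(x_n)$ for $m\le n<\tau$, and $\bar x_\tau=x_\tau$ if $\tau<\infty$. Let $Z_n=V_{\epsilon_n}(\bar x_n)$.

Fix $n\ge m$ and work on the event $\{n<\tau\}$. Write $V,p,Q$ for the objects with index $\epsilon_n$. By (2.3), $x_{n+1}=\bar x_n+a_n\xi_n$. Let $K$ be the function of Lemma 2 for the conditional distribution of $\xi_n$, and let $S=\{u:\bar x_n+a_nu\in Q\}$. Taylor's formula with integral remainder gives
$$E_nV(x_{n+1})=Z_n+a_n^2\int V''(\bar x_n+a_nu)K(u)\,du .$$
The interchange of integrals is legitimate because $V''$ is integrable and $K$ is bounded. Now $\int K=\frac12E_n\xi_n^2\le\frac12\sigma^2$, and (2.1c) gives $\Lambda^{-2}a_{n+1}\le a_n^2/\epsilon_n\le a_n$. Hence (2.4) yields
$$E_nV(x_{n+1})\le Z_n+\tfrac12\kappa\sigma^2a_n-\Lambda^{-2}a_{n+1}\int_SK(u)\,du. \tag{2.8}$$

If $x_{n+1}\in J$, the bound $V''\le\kappa/\epsilon_n\le\kappa/a_{n+1}$ gives
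$$V(\bar x_{n+1})\le V(x_{n+1})-a_{n+1}b(x_{n+1})p(x_{n+1})+\tfrac12\kappa\bar b^2a_{n+1}.$$
Here $bp\ge0$ on $J$, and $bp\ge1$ on $J\setminus Q$. If instead $x_{n+1}\notin J$, then $\tau=n+1$ and $\bar x_{n+1}=x_{n+1}$. In both cases, by (2.5),
$$Z_{n+1}\le V(\bar x_{n+1})\le V(x_{n+1})+a_{n+1}\big[\tfrac12\kappa\bar b^2-1_{\{\xi_n\notin S\}}+1_{\{\tau=n+1\}}\big]. \tag{2.9}$$
Combining (2.8), (2.9) and Lemma 2, we get
$$E_nZ_{n+1}\le Z_n+\tfrac12\kappa(\sigma^2a_n+\bar b^2a_{n+1})-\rho a_{n+1}+\Lambda a_mP_n\{\tau=n+1\}.$$

Sum this over $m\le n<\min(\tau,N)$ and apply $E_m$. Let $T_N$ be the sum of $a_{n+1}$ over this range. The sum of $a_n$ over the same range is at most $a_m+T_N$. Since $0\le Z_n\le\Gamma/\kappa$, we obtain
$$\tfrac12\rho\,E_mT_N\le\Gamma/\kappa+(\tfrac12\kappa\sigma^2+\Lambda)a_m .$$
Let $N\to\infty$. ∎

The next lemma explains why only one side of $z$ matters. The idea of using the remaining variance to exclude a limit from its unstable side is familiar from work on urn schemes; compare [10] and [11]. We note that F, applied to an interval of length $\delta$, gives
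$$E_n|\xi_n|\ge\delta^2/2\qquad\text{when } x_n\in U. \tag{2.10}$$

LEMMA 5. *Assume* B, C *and* (2.1b), *and let* F *hold on a neighborhood of $z\ne\theta$. Then almost every sample sequence which converges to $z$ satisfies $|x_n-\theta|>|z-\theta|$ for all large $n$.*

PROOF. Let $z<\theta$, and let $U\subset(-\infty,\theta)$ be a compact neighborhood of $z$ on which F holds. Let $\sigma^2\ge1$ bound the variances on $U$. Fix $m$. For $n\ge m$ let $\xi_n'=\xi_n$ if $x_m,\dots,x_n$ all lie in $U$, and otherwise let $\xi'_n$ be an independent symmetric random sign. Put
$$W=\sum_{n\ge m}a_n\xi_n',\qquad s^2=\sum_{n\ge m}a_n^2 .$$
With norms taken under $P_m$, we have $E_mW=0$ and $\|W\|_2\le\sigma s$.

By Burkholder's inequality [14], the $L^{3/2}$ norm of a martingale is at least an absolute constant $c_0>0$ times that of its square function. Together with the Schwarz inequality and (2.10), this gives
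$$\|W\|_{3/2}\ge c_0E_m\Big(\sum a_n^2\xi_n'^2\Big)^{1/2}\ge \frac{c_0}{s}\sum a_n^2E_m|\xi_n'|\ge\tfrac12c_0\delta^2s .$$
By Hölder's inequality, $\|W\|_1\ge\|W\|_{3/2}^3/\|W\|_2^2$. Since $E_mW^+=\frac12\|W\|_1$, it follows that
$$P_m\{W>0\}\ge (E_mW^+)^2/E_mW^2\ge c_1>0,$$
where $c_1$ depends only on $\delta$ and $\sigma$.

Let $\Omega_k$ be the event that $x_n\to z$ and $x_n\in U$ for all $n\ge k$. If $m\ge k$, then (2.3) and C give $z\ge x_m+W$ on $\Omega_k$. Hence $P_m(\Omega_k)\le1-c_1$ whenever $x_m\ge z$. But by Lévy's zero-one law, $P_m(\Omega_k)\to1$ almost everywhere on $\Omega_k$. So $x_m<z$ for all large $m$, almost everywhere on each $\Omega_k$. ∎

Call an interval $J$ *transient* if $P\{x_n\in J\text{ for all large }n\}=0$.

LEMMA 6. *Assume* A, B, C *and* (2.1a, b). *Suppose that for each $z\ne\theta$ either $b$ has a positive lower bound on a neighborhood of $z$, or* F *holds on a neighborhood of $z$ and some outer interval at $z$ is transient. Then $P\{\lim x_n=\theta\}=1$.*

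PROOF. In the first case a small neighborhood of $z$ is transient, by Lemma 1 and (2.1a). In the second case Lemma 5 applies. So in both cases $z$ has a transient outer interval $J_z$, and $P\{\lim x_n=z\}=0$.

The open set $O=\bigcup_zJ_z$ is the union of countably many of the $J_z$. Hence the limit given by Lemma 1 lies in $O$ with probability zero. If $z<z'<\theta$ and $z\notin O$, then $J_{z'}$ lies to the right of $z$, and so is disjoint from $J_z$. The same reasoning applies to the right of $\theta$. Thus the intervals $J_z$ with $z\notin O$ are disjoint, and the complement of $O$ is countable. Each of its points other than $\theta$ is the limit with probability zero. ∎

THEOREM 1. *Assume* A, B, C *and* (2.1a, b). *Suppose that at each $z\neq\theta$ one of the following holds:*

(i) *$b$ has a positive lower bound on a neighborhood of $z$;*

(ii) *the steps satisfy* (2.1c), F *holds on a neighborhood of $z$, and $\int_Jdx/b(x)<\infty$ for some outer interval $J$ at $z$.*

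*Then $P\{\lim x_n=\theta\}=1$.*

PROOF. In case (ii), shorten $J$ so that F holds on it. By A and B, $b$ and the variances are bounded on $J$. Lemma 4 and (2.1a) show that $\tau<\infty$ with probability one, for every $m$. Thus $J$ is transient, and Lemma 6 applies. ∎

Blum's theorem falls under the case in which (i) holds everywhere. For an example in which (i) holds nowhere, let $r_1,r_2,\dots$ be the rationals and take, for $x\ne\theta$,
$$b(x)=\Big(1+\sum_k2^{-k}|x-r_k|^{-1/2}\Big)^{-1}.$$
Here $1/b$ is locally integrable, although $b$ has essential infimum zero on every interval. The reciprocal is also locally integrable when $b(x)$ is the fourth root of the distance from $x$ to Cantor's ternary set and $\theta=0$. In that example $M$ is continuous and $M(x)=\alpha$ has uncountably many roots.

**3. Necessity of the integral condition.** In this section nothing is assumed about the sign of $b$. We first show that small steps are unlikely to carry the process quickly across an interval on which $\int dx/b^+$ is large.

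LEMMA 7. *Assume* A, B *and* G, *and let $l<r<\theta$. Apply* (2.2) *with $n=\lceil1/a\rceil$ steps, all of size $a$. Then*
$$\limsup_{a\to0}\ \sup_{x_1\le l}P\{x_{n+1}>r\}\le\Big(\int_l^r\frac{dx}{b^+(x)}\Big)^{-1}.$$

PROOF. Let $\beta=b^+$ on $(l,r)$ and $\beta=0$ elsewhere. By A, $\beta$ is bounded. Put $U=[l-1,r+1]$. In this proof $L$ denotes constants depending only on $H,\alpha,l,r$. Write $x'$ for the point reached in one step from $x$, and put $\psi(x)=E\beta(x')$. By A, B and Chebyshev's inequality,
$$E(x'-x)^2\le La^2\quad(x\in U),\qquad P\{|x'-x|\ge\operatorname{dist}(x,[l,r])\}\le La^2\quad(x\notin U). \tag{3.1}$$

Fix $\eta\in(0,1)$, let $a\le\eta^2$, and define
$$q(x)=\inf_v\Big\{\frac{1_{(l,r)}(v)}{\eta+\psi(v)}+\frac{\eta|x-v|}{a}\Big\},\qquad V(x)=\int_{-\infty}^xq(u)\,du .$$
The function $q$ vanishes outside $(l,r)$, has Lipschitz constant at most $\eta/a$, and satisfies $0\le q\le1/\eta$ and $q\psi\le1$. We claim that for every $x$,
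$$EV(x')\le V(x)+a\,q(x)\beta(x)+L\eta a,\qquad E[q(x')\beta(x')]\le1+L\eta. \tag{3.2}$$
For $x\in U$ this follows from (3.1) and the inequalities
$$V(x')\le V(x)+q(x)(x'-x)+\frac{\eta}{2a}(x'-x)^2,\qquad q(x')\le q(x)+\frac\eta a|x'-x| .$$
For $x\notin U$, the second part of (3.1) bounds both $EV(x')-V(x)$ and $E[q(x')\beta(x')]$ by $La^2/\eta\le L\eta a$. This proves the claim.

If $x_1\le l$, then $V(x_1)=q(x_1)=0$. So (3.2) gives $EV(x_{n+1})\le na(1+L\eta)$, and hence
$$V(r)\,P\{x_{n+1}>r\}\le na(1+L\eta). \tag{3.3}$$

It remains to estimate $V(r)$. Let $x\in(l,r)$ be a Lebesgue point of $\beta$. If $|v-x|\le a/\eta^2$ and $R>0$, then G and (3.1) give
$$|\psi(v)-\beta(x)|\le\frac La\int_{|u-x|\le(R+\eta^{-2})a}|\beta(u)-\beta(x)|\,du+\frac L{R^2}.$$
Letting $a\to0$ and then $R\to\infty$, we see that $\psi(v)\to\beta(x)$ uniformly in these $v$, which lie in $(l,r)$ for small $a$. For every other $v$, the expression defining $q(x)$ is at least $1/\eta$. Therefore $\liminf_{a\to0}q(x)\ge1/(\eta+\beta(x))$. By Fatou's lemma,
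$$\liminf_{a\to0}V(r)\ge\int_l^r\frac{dx}{\eta+b^+(x)} .$$
Insert this in (3.3), note that $na\to1$, and let $\eta\to0$. ∎

THEOREM 2. *Assume* A, B *and* G. *The following are equivalent.*

(i) *Condition* E *holds.*

(ii) *For every $x_1$ and all steps satisfying* (2.1a, b, c), *$x_n\to\theta$ with probability one.*

(iii) *For every $x_1$ and all nonincreasing steps satisfying* (2.1a, b), *$x_n\to\theta$ in probability.*

PROOF. Assume (i). As in Lemma 6, countably many of the intervals in E cover all but a countable subset of the line. Hence $b>0$ almost everywhere. By G, the variables $x_2,x_3,\dots$ have densities, so with probability one they avoid the null set $\{b<0\}$. On that set replace $H(\cdot\mid x)$ by the uniform distribution on $[\alpha-1,\alpha+1]$. This leaves the conditional law of the sequence, given $x_2$, unchanged with probability one. The new family satisfies A, B, C, E and G. Theorem 1, applied from time 2 on, gives (ii).

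Clearly (ii) implies (iii).

Suppose that E fails at a point $z$, say $z<\theta$. We can choose $z_1<z_2<\cdots<z$ with
$$\int_{z_k}^{z_{k+1}}\frac{dx}{b^+(x)}>2^{k+1}.$$
By Lemma 7 there is a decreasing sequence of positive numbers $h_k\le2^{-k}$ with the following property. From any point at or to the left of $z_k$, a block of $\lceil1/h_k\rceil$ steps of size $h_k$ ends to the right of $z_{k+1}$ with probability at most $2^{-k-1}$.

Let $\{a_n\}$ consist of these blocks in order. It is nonincreasing and satisfies (2.1a, b). If $x_1=z_1$, then with probability at least $1/2$ the $k$th block ends at or to the left of $z_{k+1}<z$ for every $k$. So (iii) fails. ∎

If only A and B are known, one may add to each $y_n$ an independent variable uniform on $[-1,1]$. This secures G and does not change $M$. Theorem 2 then holds for the modified method with no further assumption on $H$.

The same device applies to the median problem of [2, Section 4]. Replace $y_n$ by $1$ or $-1$ according as $y_n>\alpha$ or $y_n\le\alpha$, add the uniform variable, and use the target value $0$. Theorem 2 then applies with $b(x)=[1-2H(\alpha\mid x)]\operatorname{sgn}(x-\theta)$, and no moments of $H$ are needed.

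**4. Approximation with steps of order $n^{-\gamma}$.** Condition E is necessary when convergence is required for all monotone steps. For a prescribed sequence, less may suffice. The reason is that $N$ observations can scarcely distinguish $b$ from $b+N^{-1/2}$. We make this precise by a change of measure, of the kind commonly used to bound probabilities of deviations from below.

LEMMA 8. *Under the hypotheses of Lemma 4, put $\Phi(\lambda)=\int_Jdx/[b(x)+\lambda]$. There is a constant $L$, depending only on $\bar b,\sigma,\delta,\Lambda$, such that if $0<\lambda\le\delta^2/8$ and*
$$\sum_{m<n\le N}a_n\ge L[a_m+\Phi(\lambda)], \tag{4.1}$$
*then $P_m\{\tau<N\}\ge\frac14\exp(-L\lambda^2N)$.*

PROOF. Let $J$ lie to the left of $\theta$. For $x\in J$, let $\xi=M(x)-y$ be the error at $x$, and put
$$f_x(u)=\frac{\operatorname{sgn}u-E\operatorname{sgn}\xi}{E|\xi|}.$$
Then $Ef_x(\xi)=0$ and $E[\xi f_x(\xi)]=1$. By (2.10), $|f_x|\le4/\delta^2$.

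Form a new family by multiplying $dH(y\mid x)$, for $x\in J$, by $1+\lambda f_x(M(x)-y)$. This factor lies between $1/2$ and $3/2$. On $J$ the new family has $b+\lambda$ in place of $b$, has variances at most $3\sigma^2/2$, and satisfies F with constant $\delta/2$. If $L$ is large enough, Lemma 4, Markov's inequality and (4.1) show that $\{\tau<N\}$ has probability at least $1/2$ for the new process started from $x_m$ at time $m$.

Let $R$ be the likelihood ratio of the new law of $y_m,\dots,y_{N-1}$ to the old. Successive conditioning gives $E_mR^2\le(1+16\lambda^2/\delta^4)^{N-m}$. By the Schwarz inequality,
$$\tfrac14\le\big(E_m[R\,1_{\{\tau<N\}}]\big)^2\le P_m\{\tau<N\}\exp(16\lambda^2N/\delta^4).$$
It suffices to take also $L\ge16/\delta^4$. ∎

We speak of *uniform errors* when $H(\cdot\mid x)$ is uniform on $[M(x)-1,M(x)+1]$ for every $x$. For $1/2<\gamma\le1$ and small $\eta>0$, put
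$$\omega(\eta)=\eta^{2\gamma-1}\Big(\log\log\frac1\eta\Big)^{1-\gamma}.$$

THEOREM 3. *Let $1/2<\gamma\le1$, and let $n^\gamma a_n$ be bounded away from zero and infinity. Assume* A, B, C, *and* F *on a neighborhood of each $z\ne\theta$. If each $z\ne\theta$ has an outer interval $J$ such that*
$$|\{x\in J:b(x)\le\eta\}|=o(\omega(\eta))\qquad\text{as }\eta\to0, \tag{4.2}$$
*then $P\{\lim x_n=\theta\}=1$.*

*For each such $\gamma$ the assertion becomes false if $o$ is replaced by $O$, even with $a_n=n^{-\gamma}$, uniform errors, and $0<b(x)\le1$ for $x\neq\theta$.*

PROOF. Shorten $J$ so that F holds on it, and let $\mu(\eta)$ be the left side of (4.2). Then
$$\Phi(\lambda)=\int_0^\infty\frac{\mu(\eta)\,d\eta}{(\eta+\lambda)^2}\le\frac{\mu(\lambda)}\lambda+\int_\lambda^\infty\frac{\mu(\eta)}{\eta^2}\,d\eta .$$
Hence, as $\lambda\to0$,
$$\Phi(\lambda)=o\big([\lambda^{-2}\log\log(1/\lambda)]^{1-\gamma}\big)\quad(\gamma<1),\qquad \Phi(\lambda)=o(\log(1/\lambda))\quad(\gamma=1).$$

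Let $N_k=2^k$ if $\gamma<1$, and $N_k=2^{2^k}$ if $\gamma=1$. With $L$ as in Lemma 8, define $\lambda_k>0$ for $k\ge2$ by $L\lambda_k^2N_{k+1}=\log k$. The sum of the $a_n$ over $N_k<n\le N_{k+1}$ has exact order $2^{k(1-\gamma)}$ in the first case and $2^k$ in the second. In both cases $\Phi(\lambda_k)$ is of smaller order. So for large $k$, Lemma 8 applies with $m=N_k$, $N=N_{k+1}$ and $\lambda=\lambda_k$.

It follows that, given the past at time $N_k$, the probability that $x_n\in J$ throughout $N_k\le n<N_{k+1}$ is at most $1-1/(4k)$. Since $\sum1/k=\infty$, $J$ is transient. Lemma 6 gives the first assertion.

For the second assertion put, for $k\ge0$,
$$\eta_k=[2^{-k}\log(k+2)]^{1/2},\qquad d_k=12\cdot2^{k(1-\gamma)}\eta_k .$$
The $\eta_k$ are less than 1 and decrease, and $\sum d_k<\infty$. Choose $z_0<z_1<\cdots$ with $z_{k+1}-z_k=d_k$ and $\lim z_k<\theta$. Let $b=\eta_k$ on $(z_k,z_{k+1}]$, and $b=1$ at all other $x\ne\theta$. For large $k$ and $\eta_k\le\eta<\eta_{k-1}$,
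$$|\{b\le\eta\}|=\sum_{j\ge k}d_j=O\big(2^{k(1/2-\gamma)}(\log k)^{1/2}\big)=O(\omega(\eta)).$$

Take $a_n=n^{-\gamma}$, uniform errors, and $x_1=z_0$. Suppose that $x_{2^k}\le z_k$ but $x_{2^{k+1}}>z_{k+1}$. Let $n$ be the first index after $2^k$ with $x_n>z_{k+1}$, and let $j$ be the last index before $n$ with $x_j\le z_k$. By (2.3),
$$d_k<x_n-x_j\le2^{-k\gamma}+2^{k(1-\gamma)}\eta_k+\sum_{i=j}^{n-1}a_i\xi_i\le\frac{d_k}4+\sum_{i=j}^{n-1}a_i\xi_i .$$
So some partial sum of the terms $a_i\xi_i$, $2^k\le i<2^{k+1}$, exceeds $d_k/4$ in absolute value.

The $\xi_i$ are independent, centered and bounded by 1. By Hoeffding's maximal inequality [15], the probability that some such partial sum exceeds $t$ in absolute value is at most $2\exp(-t^2/(2\sum a_i^2))$. Here $\sum a_i^2\le2^{k(1-2\gamma)}$, so for $t=d_k/4$ the probability is at most $2(k+2)^{-9/2}$. These bounds add up to less than $1/2$. Hence with probability greater than $1/2$ we have $x_{2^k}\le z_k$ for all $k$, and $x_n$ does not tend to $\theta$. ∎

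Condition (4.2) holds in particular if $b^{-(2\gamma-1)}$ is integrable on $J$. It also holds if $b(x)\ge c|x-z|^k$ on $J$ with $c>0$, $k>1$ and $\gamma\le1/2+1/(2k)$. This is the threshold of [11], where the case of equality is proved for the corresponding diffusion. Theorem 3 places no restriction on the arrangement of the set where $b$ is small. On the other hand, [10] and [11] allow discrete errors, which F excludes.

**5. Failure for singular errors or irregular steps.** We close by showing that neither F nor (2.1c) can be deleted from case (ii) of Theorem 1. The first part of the next theorem also shows that D cannot be weakened if nothing is known about the errors beyond a bound on their variance.

THEOREM 4. (i) *Let $M$ be a Borel function satisfying* A *and* C *but not* D, *and let the steps satisfy* (2.1a, b). *There are a family $H$ with regression function $M$ and variances at most 1, and a starting point, for which $P\{\lim x_n=\theta\}<1$.*

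(ii) *There are a bounded $M$ satisfying* C *and* E, *steps satisfying* (2.1a, b), *and a starting point, for which $P\{\lim x_n=\theta\}\le1/2$ with uniform errors.*

PROOF. (i) Since D fails, there are $z\ne\theta$ and $v_n\to z$ with $b(v_n)\to0$. If $b(z)=0$, take all errors to be zero and $x_1=z$.

Otherwise we may pass to a subsequence in which the $v_n$ are distinct and different from $\theta$, $b(v_n)\le2^{-n}$, and $|v_{n+1}-v_n|\le2^{-n}a_n$. The value $e_n$ of the error which carries $v_n$ to $v_{n+1}$ at the $n$th step then satisfies $|e_n|\le2^{1-n}$. If $e_n\ne0$, let the error at $v_n$ be $e_n$ with probability $1/(1+e_n^2)$, and $-1/e_n$ otherwise. It has mean 0 and variance 1. Let all other errors be zero. If $x_1=v_1$, then $x_n=v_n$ for all $n$ with probability $\prod(1+e_n^2)^{-1}>0$.

(ii) We use short steps to bring the process to a place where $b$ is small, and then spend a long step there.

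For $k\ge1$ let $z_k=\theta-1-2^{-k}$ and $I_k=[z_k,z_{k+1})$. Let $\eta=\eta_k\le2^{-k-5}$ be a power of $1/2$, to be chosen below. Divide $I_k$ into cells of length $\eta^2$. Call the rightmost subinterval of length $3\eta^3$ in each cell its slow part, and the rest its fast part. Put $b=\eta$ on the slow parts, and $b=1$ at every $x\ne\theta$ belonging to no slow part. Then $\int_{I_k}dx/b\le4|I_k|$, so E holds.

A *round* consists of one step of size $\eta$ followed by $2\eta^2/h$ steps of size $h$. Here $h\le\eta^3/8$ is a power of $1/2$. By Kolmogorov's inequality we may take it so small that, with probability at least $1-\eta$,
$$\text{every sum of consecutive terms } h\xi_i \text{ from the short steps of the round has modulus less than } \eta^3/8. \tag{5.1}$$
The $k$th block of steps consists of $1/\eta$ rounds. Its steps add up to at least 1, and their squares to at most $2\eta$. So (2.1a, b) hold. During a round the process moves less than $3\eta$. Call a round of the $k$th block *interior* if it starts in $[z_k+3\eta,\,z_{k+1}-3\eta]$.

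After the long step of an interior round, the position is uniform on a subinterval of $I_k$ whose length is a multiple of $\eta^2$. With probability $1-3\eta$ it therefore lies in the fast part of a cell. Suppose that this happens and that (5.1) holds, and let $v$ be the left end of the slow part of that cell.

In the fast part the increments $h(1+\xi_i)$ are nonnegative. By (5.1), the process reaches $[v,v+2h]$ after short steps totalling at most $\eta^2$. The remaining steps total at least $\eta^2$, and $b\ge\eta$ on $I_k$, so the round ends to the right of $v$. Each entry into this slow part from the left is at a point of $[v,v+2h]$. While it remains there, the process advances by at most $2\eta^3+\eta^3/8$, so it never reaches $v+3\eta^3$. Thus an interior round ends in a slow part with conditional probability at least $1-4\eta$, and the conditional mean of $b$ at its end is at most $5\eta$.

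Let $\Delta$ be the sum of the terms $a_ib(x_i)$ over those rounds of the $k$th block which immediately follow an interior round of that block. Let $W$ be the largest modulus of a partial sum of the $a_i\xi_i$ in the block. Whatever the starting point of the block, the preceding estimate and Doob's inequality give
$$E\Delta\le\eta^{-1}(5\eta^2+2\eta^2)=7\eta,\qquad EW^2\le8\eta .$$

Suppose that the block starts at or to the left of $z_k$ and ends to the right of $z_{k+1}$. Then it contains a run of consecutive interior rounds with total displacement at least $|I_k|-9\eta$. Discarding the first round of the run, we find that
$$\Delta+2W\ge|I_k|-12\eta .$$
The probability of this tends to zero with $\eta$, uniformly in the starting point and in the choices made for the other blocks. Choose $\eta_k$ so that it is at most $2^{-k-1}$. If $x_1=z_1$, then with probability at least $1/2$ every block ends to the left of $\theta-1$. ∎
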